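# Empirical Bernstein Inequalities for U-Statistics by Counting Repeated Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two empirical Bernstein inequalities for U-statistics of Peel, Anthoine and Ralaivola [15]. The original argument imports a Bernstein-type inequality of Arcones [1], which rests on decoupling and randomization of degenerate U-statistics. We replace this input by a count of the repeated indices in a list of random tuples. The only general inequalities we need are those of Jensen and Markov and the union bound. All the constants of the original theorem are preserved or improved. In particular, for a kernel of order $m$, a coefficient larger than $2^{m+3}m^{m-1}$ becomes $16m^2$.

## 1 Introduction

In ranking, a loss is charged to each pair of examples. The empirical risk of a scoring function is then an average over all pairs in the sample, that is, a *U-statistic* [5]. To certify such a function on held-out data, one wants a confidence interval for its expected risk that is computable from the data and is short when the loss varies little.

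*Empirical Bernstein inequalities* provide such intervals. They were established for sample means in [3, 12] and extended to U-statistics by Peel, Anthoine and Ralaivola [15, Theorem 3]. That theorem has two parts. The first uses an estimate of the variance of the kernel and relies on an inequality of Hoeffding [8]; Nguyen [14] later refined it. The second uses an estimate of the second moment of the conditional mean of the kernel. Most of the difficulty lies in this second part, which [15] obtains by citing the inequality of Arcones [1]. Maurer [11] reaches an inequality of the same kind through the entropy method.

We prove both parts without these tools. The proof rests on two facts: (i) a one-sided Bernstein bound controls both the deviation of a U-statistic and the underestimation of its variance; (ii) once the linear part of a kernel is subtracted, a product of $p$ kernel values has mean zero unless its indices contain at least $p$ repeats. Since repeats are rare, (ii) disposes of everything beyond the linear part in one step.

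Section 2 sets the notation and proves the one-sided bound. Section 3 contains the counting lemma and the proof of the theorem. Section 4 specializes the result to ranking and compares the proof with earlier ones. No cited result is used in any proof.

## 2 Background

### 2.1 Notation

The variables $Z_1,\dots,Z_n$ are independent and identically distributed in a measurable space $\mathcal Z$. We write $\mathcal A_n^\ell$ for the set of $\ell$-tuples of distinct elements of $\{1,\dots,n\}$, and $Z_I:=(Z_{i_1},\dots,Z_{i_\ell})$ for $I=(i_1,\dots,i_\ell)$. A *kernel of order* $\ell$ is a bounded measurable function $f:\mathcal Z^\ell\to\mathbb R$, and $\mathbb Ef$ stands for $\mathbb Ef(Z_1,\dots,Z_\ell)$. Kernels are assumed symmetric only when we say so.

### 2.2 U-statistics and a One-Sided Tail Inequality

**Definition 1** (U-statistic, [7]). For a kernel $f$ of order $\ell\le n$, let
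$$\hat U_f:=\frac1{|\mathcal A_n^\ell|}\sum_{I\in\mathcal A_n^\ell}f(Z_I).$$

The next result is classical. It combines Hoeffding's averaging over permutations [8] with the usual proof of Bernstein's inequality [4, Chapter 2].

**Theorem 1** (One-sided Bernstein inequality). *Let $f$ be a kernel of order $\ell\le n$ with $f\le c$ and $\mathbb Ef^2\le w$, where $c\ge0$. Let $N:=\lfloor n/\ell\rfloor$. For every $s>0$,*
$$\mathbb P\Big\{\hat U_f-\mathbb Ef>\sqrt{2ws}+\frac{cs}3\Big\}\le e^{-Ns}.\tag{1}$$

*Proof.* We may assume $w>0$. Define $\lambda>0$ by $1/\lambda=c/3+\sqrt{w/(2s)}$, so that $\lambda c<3$.

For each ordering of the sample, sum $f$ over the first $N$ consecutive disjoint blocks of length $\ell$. Each such sum has $N$ independent terms, and the average of the sums over all orderings is $N\hat U_f$. Jensen's inequality gives $\mathbb Ee^{\lambda N\hat U_f}\le(\mathbb Ee^{\lambda f})^N$. By Markov's inequality, with probability at least $1-e^{-Ns}$,
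$$\hat U_f\le\frac1\lambda\ln\mathbb Ee^{\lambda f}+\frac s\lambda .$$
For $x\le\lambda c$ we have
$$e^x\le1+x+\frac{x^2}{2(1-\lambda c/3)}.$$
This follows from Taylor's formula if $x\le0$, and from the exponential series and $j!\ge2\cdot3^{j-2}$ (for $j\ge2$) if $x>0$. Since $\ln y\le y-1$,
$$\frac1\lambda\ln\mathbb Ee^{\lambda f}\le\mathbb Ef+\frac w{2(1/\lambda-c/3)}=\mathbb Ef+\sqrt{ws/2}.$$
Adding $s/\lambda=cs/3+\sqrt{ws/2}$ proves (1). $\square$

*Remark* 1. The value $c=0$ is allowed, so the lower tail of a nonnegative kernel has no linear term. For sums of independent variables, see [10].

## 3 Main Results

We begin with the lemma that takes the place of Arcones' inequality.

**Lemma 1** (Repeated Indices lemma). *Let $c>0$, and let $r$ be a symmetric kernel of order $m\le n$ such that $|r|\le c$ and $\mathbb E\,r(z,Z_2,\dots,Z_m)=0$ for every $z$. For every $L\ge1$,*
$$\mathbb P\Big\{|\hat U_r|>\frac{15\,c\,m^2L}n\Big\}\le e^{-L}.\tag{2}$$

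*Proof.* Let $p:=2\lfloor L\rfloor$, an even integer with $L\le p\le2L$. Draw $I_1,\dots,I_p$ uniformly from $\mathcal A_n^m$, independently of each other and of the sample. Then
$$\mathbb E\,\hat U_r^{\,p}=\mathbb E\prod_{j=1}^p r(Z_{I_j}).$$
Write the tuples one after another as a list of $mp$ entries. Call an entry *shared* if its value occurs elsewhere in the list, and a *repeat* if its value occurs earlier.

Fix the list. If some tuple has at most one shared entry, then $m-1$ of the variables in its factor occur in no other factor. Integrating these variables first shows that the product has mean zero. Otherwise there are at least $2p$ shared entries. In that case there are at least $p$ repeats, because a value occurring $u\ge2$ times produces $u-1\ge u/2$ repeats. Hence
$$\mathbb E\,\hat U_r^{\,p}\le c^p\,\mathbb P\{\text{the list has at least $p$ repeats}\}.$$

Now reveal the entries one at a time. Suppose $d$ distinct values have appeared so far, $a$ of them in the tuple being filled. The next entry is a repeat with conditional probability
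$$\frac{d-a}{n-a}\le\frac dn\le\frac{mp}n .$$
So any $p$ prescribed positions are all repeats with probability at most $(mp/n)^p$. The union bound and $\binom{mp}p\le(mp)^p/p!\le(em)^p$ give
$$\mathbb E\,\hat U_r^{\,p}\le c^p\binom{mp}p\Big(\frac{mp}n\Big)^p\le\Big(\frac{e\,c\,m^2p}n\Big)^p.$$
As $p$ is even, Markov's inequality yields $\mathbb P\{|\hat U_r|>e^2cm^2p/n\}\le e^{-p}$. This implies (2), since $L\le p\le2L$ and $2e^2<15$. $\square$

*Remark* 2. Expanding a moment and discarding the terms with too few coincidences is the classical way to show $\mathbb E\hat U_r^{\,p}=O(n^{-p})$ for fixed $p$; see Grams and Serfling [6] and [18, Chapter 5]. The union bound over repeats is the one used to show that random graphs are expanders [19, Chapter 4]. Combining the two gives the dependence on $p$ that an exponential tail requires.

### 3.1 Empirical Bernstein Inequalities

From now on $q$ is a symmetric kernel of order $m$ with values in $[0,1]$, as in [15]. We set
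$$\mu:=\mathbb Eq,\qquad g(z):=\mathbb E\,q(z,Z_2,\dots,Z_m),\qquad k:=\lfloor n/m\rfloor .$$

**Definition 2.** Let $\hat\Sigma_q^2:=\hat U_{Q_1}$ and $\hat\sigma_q^2:=\hat U_{Q_2}$, where
$$\begin{aligned}
Q_1(z_1,\dots,z_{2m})&:=\tfrac12\big(q(z_1,\dots,z_m)-q(z_{m+1},\dots,z_{2m})\big)^2,\\
Q_2(z_1,\dots,z_{2m-1})&:=q(z_1,z_2,\dots,z_m)\,q(z_1,z_{m+1},\dots,z_{2m-1}).
\end{aligned}$$

Independence gives $\mathbb EQ_1=\mathbb E(q-\mu)^2$, and conditioning on $Z_1$ gives $\mathbb EQ_2=\mathbb Eg^2$.

*Remark* 3. Equation (10) of [15] omits the factor $\frac12$, although the estimate is treated there as unbiased. We include the factor, as [14] does. Omitting it only enlarges the bound, so our result covers both readings.

**Theorem 2** (Empirical Bernstein Inequalities). *Let $n\ge2m$ and $\delta\in(0,1]$. Each of the following holds with probability at least $1-\delta$:*
$$|\hat U_q-\mu|\le\sqrt{\frac{2\hat\Sigma_q^2}k\ln\frac3\delta}+\frac3k\ln\frac3\delta,\tag{3}$$
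$$|\hat U_q-\mu|\le\sqrt{\frac{2m\hat\sigma_q^2}k\ln\frac4\delta}+\frac{4\sqrt m+16m^2}k\ln\frac4\delta.\tag{4}$$

*Proof.* Let $L>0$ and $t:=L/k$.

*A common bound.* Let $h$ be a kernel of order $m$ and $Q$ a kernel of order at most $2m$, such that
$$\mathbb Eh=0,\qquad|h|\le c,\qquad0\le Q\le b,\qquad\mathbb Eh^2\le v:=\mathbb EQ .$$
Apply Theorem 1 to $h$ and to $-h$ with $w=v$ and $s=t$. Apply it also to $-Q\le0$ with $w=bv$ and $s=3t$; here $N\ge\lfloor k/2\rfloor\ge k/3$, because $k\ge2$. With probability at least $1-3e^{-L}$,
$$|\hat U_h|\le\sqrt{2vt}+\frac{ct}3\qquad\text{and}\qquad v-\hat U_Q\le\sqrt{6bvt}.$$
The second inequality implies $\sqrt v\le\sqrt{\hat U_Q}+\sqrt{6bt}$. This is clear if $v\le\hat U_Q$, and otherwise follows on dividing by $\sqrt v+\sqrt{\hat U_Q}$. Substituting in the first inequality, we get
$$|\hat U_h|\le\sqrt{2t\,\hat U_Q}+\Big(\sqrt{12b}+\frac c3\Big)t.\tag{5}$$

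*Proof of (3).* Take $h=q-\mu$, $Q=Q_1$, $c=1$, $b=\frac12$ and $L=\ln(3/\delta)$ in (5), and note that $\sqrt6+\frac13<3$.

*Proof of (4).* Take $L=\ln(4/\delta)>1$, and split $q-\mu=h+r$ into its linear part [7] and a remainder:
$$h:=\sum_{i=1}^m\big(g(z_i)-\mu\big),\qquad r:=\big(q+(m-1)\mu\big)-\sum_{i=1}^mg(z_i).$$
We have $\mathbb Eh=0$, $|h|\le m$ and $\mathbb Eh^2=m\,\mathbb E(g-\mu)^2\le m\,\mathbb EQ_2$. Thus (5) applies with $Q=mQ_2$ and $b=c=m$.

The kernel $r$ is symmetric. It is a difference of two numbers in $[0,m]$, so $|r|\le m$. Moreover,
$$\mathbb E\,r(z,Z_2,\dots,Z_m)=g(z)+(m-1)\mu-g(z)-(m-1)\mu=0.$$
By Lemma 1, $|\hat U_r|\le15m^3L/n\le15m^2t$ with probability at least $1-e^{-L}$. Since $\hat U_q-\mu=\hat U_h+\hat U_r$, with probability at least $1-4e^{-L}=1-\delta$,
$$|\hat U_q-\mu|\le\sqrt{2mt\,\hat\sigma_q^2}+\Big(\sqrt{12m}+\frac m3+15m^2\Big)t.$$
The coefficient of $t$ is at most $4\sqrt m+16m^2$. $\square$

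### 3.2 Recovery of the Original Statement

**Corollary 1** ([15, Theorem 3]). *Let $n$ be a multiple of $m$, let $\delta\in(0,1]$, and put $b_m:=2^{m+3}m^{m-1}+\frac23m^{-2}$. Each of the following holds with probability at least $1-\delta$, whenever the estimate in it is defined:*
$$|\hat U_q-\mu|\le\sqrt{\frac{2\hat\Sigma_q^2}{n/m}\ln\frac4\delta}+\frac5{n/m}\ln\frac4\delta,\tag{6}$$
$$|\hat U_q-\mu|\le\sqrt{\frac{2m\hat\sigma_q^2}{n/m}\ln\frac8\delta}+\frac{5\sqrt m+b_m}{n/m}\ln\frac8\delta.\tag{7}$$

*Proof.* We have $16m^2\le2^{m+3}m^{m-1}$: there is equality for $m=1,2$, and $m^{m-1}\ge m^2$ for $m\ge3$. So for $n\ge2m$, (3) implies (6) and (4) implies (7). The only other case in which an estimate is defined is (7) with $n=m=1$. There the right-hand side exceeds $1$, and the bound is trivial. $\square$

## 4 Applications and Discussion

### 4.1 Test Set Bounds

Let $q$ be the misranking loss of a fixed scoring function, evaluated on a test set of even size $n\ge4$. Then $m=2$, $\mu$ is the expected risk and $\hat U_q$ is the test risk. By (3), with probability at least $1-\delta$,
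$$\mu\le\hat U_q+\sqrt{\frac{4\hat\Sigma_q^2\ln(3/\delta)}n}+\frac6n\ln\frac3\delta .$$
The corresponding bound in [15] has last term $\frac{10}n\ln\frac4\delta$.

### 4.2 Comparison with Earlier Proofs

The plan of bounding the deviation, bounding the variance by its estimate, and taking a union bound comes from [3, 12]. Treating the estimate as another U-statistic is the idea of [15].

For (3), the closest work is that of Nguyen [14]. It already uses one-sided bounds, obtains $\ln(3/\delta)$ and removes divisibility assumptions; its linear coefficient is about $4.91$ when $2m$ divides $n$. Our simplification of this part is modest. Theorem 1 makes it unnecessary to symmetrize a kernel, invert a tail bound or complete a square, and the same computation (5) serves both parts.

The main simplification concerns (4). Hoeffding's averaging alone sees only the variance of $q$. To see that of $g$, earlier work uses heavier tools, and the survey [16] refers to the literature at this point.

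- Arcones [1] also separates the linear part, but controls the rest with the decoupling and randomization theory of degenerate U-statistics (see also [2]).
- Maurer [11] uses the entropy method, a self-bounding property of the sum of conditional variances, and an estimate of that sum for U-statistics.
- The moment methods of Major [9], Minsker [13], and Ritzwoller and Syrgkanis [17] treat completely degenerate kernels or the separate components of the full Hoeffding decomposition. They use tools such as diagram formulas, symmetrization and decoupling.

Lemma 1 treats the whole remainder at once, using only its boundedness and one vanishing conditional mean. It also reproves the input that [15] cites. Combining it with Theorem 1 for $\pm h$, where $h$ is the linear part, gives with probability at least $1-\delta$
$$|\hat U_q-\mu|\le\sqrt{\frac{2m\operatorname{Var}g(Z_1)}k\ln\frac3\delta}+\frac{16m^2}k\ln\frac3\delta .$$
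This implies Arcones' bound in the form stated in [15, Eq. (7)].

The heavier methods give information that ours does not. For example, the linear term in [11] is of order $m^2/n$, whereas ours is of order $m^3/n$. The theorem of [15] does not need this extra precision.

## 5 Conclusion

Both empirical Bernstein inequalities of [15] follow, with smaller constants, from a one-sided Bernstein bound and a count of repeated indices. The extra factor $m$ relative to [11] comes from the crude estimate $|r|\le m$. It would be interesting to remove it by an equally short count.
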